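\documentclass[oneside,english]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Regularized Newton Method with two Potentials and Velocity Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the regularized continuous Newton method with two convex potentials when the Levenberg--Marquardt coefficient is a continuous nondecreasing function $\alpha$ of the speed, a question raised by Abbas. In dimension at least two, for every nonconstant $\alpha$, local existence and uniqueness each fail for some strongly convex potential with bounded Hessian. In finite dimension, however, global solutions exist whenever the proximal mapping of the nonsmooth potential is path differentiable, which covers all semialgebraic potentials. For $\alpha$ of class $C^2$, they are unique and depend continuously on the data if this potential is piecewise linear-quadratic, or if $\alpha(0)>0$ and the components of the proximal mapping are differences of convex functions. In any Hilbert space, if minimizers exist and $\alpha$ satisfies a power-type growth condition, every global solution converges weakly to a minimizer, and the values converge at the rate $o(\alpha(1/t)/t)$. For $\alpha(r)=r$, a nonsmooth continuous version of the cubic regularization of Newton's method, this rate is $o(1/t^2)$.
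\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, with scalar product $\inner{\cdot}{\cdot}$ and norm $\|\cdot\|$. The following assumptions are in force in the whole paper:

\smallskip
$\bullet$ $\varphi:H\to\R\cup\{+\infty\}$ is a proper, lower semicontinuous, convex function;

$\bullet$ $\psi:H\to\R$ is a differentiable convex function whose gradient is Lipschitz on bounded sets;

$\bullet$ $F=\varphi+\psi$ has a finite infimum;

$\bullet$ $\alpha:[0,+\infty[\to[0,+\infty[$ is continuous, nondecreasing, and positive on $]0,+\infty[$. We call such a function a \emph{feedback}.
\smallskip

\noindent Let $S$ be the solution set of the problem
$$(\mathcal P)\qquad \min\{\varphi(x)+\psi(x):\ x\in H\}.$$
Given $x_0\in H$ and $v_0\in\partial\varphi(x_0)$, we consider the system
\begin{subequations}\label{sys}
\begin{align}
&v(t)\in\partial\varphi(x(t)),\label{sysa}\\
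&\alpha(\|\dot x(t)\|)\,\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0,\label{sysb}\\
&x(0)=x_0,\quad v(0)=v_0.\label{sysc}
\end{align}
\end{subequations}
Solutions are understood in the strong sense: $(x,v)$ is absolutely continuous on compact intervals, \eqref{sysa} holds for all $t$, and \eqref{sysb} holds for almost all $t$. A solution is global if it is defined on $[0,+\infty[$.

This is a Newton dynamic whose Levenberg--Marquardt coefficient $\lambda(t)=\alpha(\|\dot x(t)\|)$ is tuned by the speed. The basic example is $\alpha(r)=r$. If $\varphi$ is smooth and $\psi=0$, the velocity $\dot x$ then minimizes
$$p\mapsto\inner{\nabla\varphi(x)}{p}+\tfrac12\inner{\nabla^2\varphi(x)p}{p}+\tfrac13\|p\|^3,$$
so it is the cubic regularization step of Nesterov and Polyak \cite{NP}.

Let us recall what is known. With a prescribed coefficient $\lambda(t)$, the dynamic was introduced by Attouch and Svaiter \cite{AS}, and extended to two potentials by Abbas, Attouch and Svaiter \cite{AAS}. If $\lambda$ is positive and locally absolutely continuous, Minty's change of variable turns the system into a Cauchy--Lipschitz problem, so there is a unique global solution for every $\varphi$. Weak convergence holds under conditions on the decay of $\lambda$. Stability, and well-posedness for $\lambda$ of bounded variation, were proved by Attouch, Redont and Svaiter \cite{ARS} for one operator, and by Abbas \cite{Ab} for two potentials. Nonconvex variants appear in \cite{BC,GPV}.

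Closed-loop coefficients that depend on a \emph{residual} of a single operator, such as $\|v(t)\|$, are treated in \cite{ARS,AMS,LJ}. Velocity feedback has been used for inertial systems \cite{ABC} and for gradient flows \cite{ABN}. For $\varphi=0$ and $\alpha(r)=r^q$, system \eqref{sys} is the rescaled gradient flow, whose asymptotic behavior is studied in \cite{WWJ,ABN}.

Abbas \cite[Section 5]{Ab} asks whether the results of that paper extend to $\lambda(t)=\alpha(\|\dot x(t)\|)$. Two difficulties arise. The equation is now nonlinear in its highest derivative, so Minty's change of variable no longer gives an explicit differential equation. Moreover, $\lambda$ has no a priori regularity or monotonicity, whereas the convergence proofs of \cite{AS,AAS} control $\dot\lambda$. We show that the extension is false at the level of generality of \cite{Ab}, and that existence, uniqueness and continuous dependence can be recovered for large classes of nonsmooth potentials.

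The paper is organized as follows. Section 2 contains two energy estimates. In Theorem \ref{th:ill} we show that, if $\dim H\ge2$ and $\alpha$ is not constant, local existence and uniqueness each fail for some strongly convex, twice differentiable $\varphi$. Theorem \ref{th:ex} gives global existence in finite dimension, for every feedback, when $\operatorname{prox}_\varphi$ is path differentiable, in particular when $\varphi$ is semialgebraic. Theorem \ref{th:uniq} gives uniqueness and continuous dependence in finite dimension, for $C^2$ feedbacks, when $\varphi$ is piecewise linear-quadratic, or when $\alpha(0)>0$ and the components of $\operatorname{prox}_\varphi$ are differences of convex functions. Finally, Theorem \ref{th:asym} holds in any Hilbert space and for any $\varphi$: if $S\neq\emptyset$ and $\alpha$ satisfies the growth condition \eqref{growth}, every global solution converges weakly to a point of $S$, and $F(x(t))-\min F=o(\alpha(1/t)/t)$.

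\section{A priori estimates}

Set
$$G(p)=\alpha(\|p\|)\,p,\qquad \Psi(p)=\int_0^{\|p\|}s\,\alpha(s)\,ds .$$
The map $G$ is an odd homeomorphism of $H$. The convex function $\Psi$ and its conjugate $\Psi^*$ are of class $C^1$, with $\nabla\Psi=G$ and $\nabla\Psi^*=G^{-1}$. The identity
$$\inner{ap-a'p'}{p-p'}=\tfrac{a+a'}2\|p-p'\|^2+\tfrac{a-a'}2\big(\|p\|^2-\|p'\|^2\big)$$
and the monotonicity of $\alpha$ give
\begin{equation}\label{mon}
\inner{G(p)-G(p')}{p-p'}\ge\frac{\alpha(\|p\|)+\alpha(\|p'\|)}2\,\|p-p'\|^2\ge\frac12\,\alpha\Big(\frac{\|p-p'\|}2\Big)\|p-p'\|^2 .
\end{equation}
The first estimate adapts those of \cite[Section 2]{Ab}.

\begin{proposition}\label{pr:one}
Every solution of \eqref{sys} on $[0,T]$ satisfies, almost everywhere,
\begin{gather}
\inner{\dot x}{\dot v}\ge0,\qquad \|G(\dot x)\|^2+\|\dot v\|^2\le\|v+\nabla\psi(x)\|^2,\label{speed}\\
\frac{d}{dt}F(x)\le-\alpha(\|\dot x\|)\,\|\dot x\|^2.\label{energy}
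\end{gather}
It is Lipschitz continuous, with a constant that depends only on $T$, $\psi$, and upper bounds for $\|x_0\|$, $\|v_0\|$, $F(x_0)-\inf F$ and $1/\alpha(1)$.
\end{proposition}

\begin{proof}
Monotonicity of $\partial\varphi$, applied to difference quotients, gives $\inner{\dot x}{\dot v}\ge0$. Hence $\inner{G(\dot x)}{\dot v}\ge0$, and \eqref{speed} follows from \eqref{sysb}. In particular $\dot x$ is bounded. By \cite[Lemma 3.3]{Br}, $F(x)$ is absolutely continuous, with derivative $\inner{v+\nabla\psi(x)}{\dot x}=-\inner{G(\dot x)+\dot v}{\dot x}$. This proves \eqref{energy}.

Since $\|\dot x\|\le1+\alpha(\|\dot x\|)\|\dot x\|^2/\alpha(1)$, integration of \eqref{energy} bounds $x$ on $[0,T]$. The inequality $\|\dot v\|\le\|v\|+\|\nabla\psi(x)\|$ and Gronwall's lemma then bound $v$. We conclude with \eqref{speed} and $\|\dot x\|\le\max\{1,\|G(\dot x)\|/\alpha(1)\}$.
\end{proof}

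When $\psi=0$, the residual $\|v\|$ is nonincreasing \cite{AS}. The next estimate replaces this fact for two potentials. As in dual averaging \cite{Ne}, we average the tangent planes $\ell_\xi(y)=\psi(\xi)+\inner{\nabla\psi(\xi)}{y-\xi}$ along the solution:
$$m_t(y)=e^{-t}\ell_{x_0}(y)+\int_0^te^{s-t}\ell_{x(s)}(y)\,ds .$$
This is an affine minorant of $\psi$. Its gradient $b(t)$ satisfies $\dot b+b=\nabla\psi(x)$ and $b(0)=\nabla\psi(x_0)$. Define
\begin{equation}\label{defE}
u=v+b,\qquad p=G^{-1}(-u),\qquad \varepsilon=\psi(x)-m_t(x)\ge0,\qquad E=\Psi^*(-u)+\varepsilon .
\end{equation}

\begin{proposition}\label{pr:two}
Along every solution of \eqref{sys},
\begin{gather}
F(y)\ge F(x)+\inner{u}{y-x}-\varepsilon\quad\text{for all }y\in H,\label{epssub}\\
\dot E+\varepsilon+\inner{G(\dot x)-G(p)}{\dot x-p}\le0\quad\text{almost everywhere}.\label{second}
\end{gather}
\end{proposition}

\begin{proof}
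Adding $\varphi(y)\ge\varphi(x)+\inner{v}{y-x}$ and $\psi(y)\ge m_t(y)=\psi(x)-\varepsilon+\inner{b}{y-x}$ gives \eqref{epssub}. Since $\partial_tm_t=\ell_{x(t)}-m_t$, we have
$$\dot\varepsilon+\varepsilon=\inner{\nabla\psi(x)-b}{\dot x}=\inner{\dot b}{\dot x}\le\inner{\dot u}{\dot x},$$
where we used \eqref{speed}. Also $\frac d{dt}\Psi^*(-u)=-\inner{\dot u}{p}$. Therefore $\dot E+\varepsilon\le\inner{\dot u}{\dot x-p}$. Finally, \eqref{sysb} reads $\dot u+u=-G(\dot x)$, that is, $\dot u=G(p)-G(\dot x)$.
\end{proof}

\section{Ill-posedness for general potentials}

When $\alpha$ is not constant, small and rapid oscillations of $\nabla^2\varphi$ produce a sideways drift of the trajectories. We make this drift point towards a hyperplane, or away from it, on both sides. Oscillations that refine near an interface are familiar from the theory of microstructure \cite{KM}, and the use of a corrector is borrowed from homogenization.

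\begin{theorem}\label{th:ill}
Suppose that $\dim H\ge2$, that $\alpha$ is not constant, and that $\psi=0$. There are two everywhere twice differentiable functions $\varphi_\pm:H\to\R$, with $\frac9{10}I\le\nabla^2\varphi_\pm\le\frac{11}{10}I$, such that:
\begin{enumerate}
\item[(i)] For $\varphi=\varphi_+$ and $x_0=0$, system \eqref{sys} has no solution on any interval $[0,T]$, $T>0$. For every $x_0$ in a neighborhood of $0$, it has no global solution.
\item[(ii)] For $\varphi=\varphi_-$ and $x_0=0$, it has two solutions on some interval $[0,\tau]$ which differ at every $t\in\,]0,\tau]$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) \emph{The potentials.} Choose $r_0>0$ such that $\alpha(r)>\alpha(r_0)$ for all $r>r_0$, and set $\mu=1+\alpha(r_0)$. Let $e_1,e_2$ be orthonormal, and write $x_i=\inner{x}{e_i}$ for $i=1,2$. Fix a smooth $\chi\ge0$, with support in $]1/2,2[$, such that $\sum_{j\ge0}\chi(2^jr)$ is at most $1$ everywhere and equals $1$ for $0<r\le1$. Given $\kappa\in\{-1,1\}$, $0<a\le1/4$ and $\eta\in\R$, put $s=x_1+\kappa|x_2|$ and
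$$\omega(x)=a\sum_{j\ge0}16^{-j}\chi(2^j|x_2|)\cos(4^js),\qquad
\varphi(x)=\frac12\|x\|^2-\mu r_0x_1-\eta x_2+\omega(x).$$
At each point at most two terms are nonzero, and for them $2^{-j}$ is comparable to $|x_2|$. Thus $\omega$ is smooth off the hyperplane $\{x_2=0\}$, and $\omega=O(x_2^4)$, $\nabla\omega=O(x_2^2)$. So $\omega$ is also twice differentiable on this hyperplane, with zero first and second derivatives. For $x_2>0$, with $\nu=e_1+\kappa e_2$,
\begin{equation}\label{hess}
\nabla^2\omega(x)=-A(x)\,\nu\otimes\nu+O(ax_2),\qquad A(x)=a\sum_{j\ge0}\chi(2^jx_2)\cos(4^js).
\end{equation}
Since $\omega$ is even in $x_2$ and vanishes for $|x_2|\ge2$, we can fix $a$ so small that $\|\nabla^2\omega\|\le1/10$ on $H$.

\smallskip
b) \emph{The velocity.} The map $W=(I+G)^{-1}$ is nonexpansive. For $y\ne0$, $W(y)$ is a positive multiple of $y$ whose norm increases strictly with $\|y\|$. Also $W(\mu r_0e_1)=r_0e_1$. Equation \eqref{sysb} reads
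\begin{equation}\label{fix}
\dot x=W\big(-\nabla\varphi(x)-\nabla^2\omega(x)\dot x\big).
\end{equation}
Let $\varrho\in\,]0,1[$ be small, let $|\eta|\le\varrho$, and consider a solution at almost any time at which $\|x\|\le\varrho$. The symbols $O(\varrho)$ and $o(1)$ refer to $\varrho\to0$, uniformly in $\eta$, in the solution and in time. We have $-\nabla\varphi(x)=\mu r_0e_1+O(\varrho)$, so $\|\dot x-r_0e_1\|\le\frac1{10}\|\dot x\|+O(\varrho)$. For small $\varrho$ this gives
\begin{equation}\label{cone}
\|\dot x-r_0e_1\|\le r_0/4,\qquad r_0/2\le\inner{\nu}{\dot x}\le2r_0 .
\end{equation}
In the rest of b) and in c), suppose also that $x_2>0$. By \eqref{hess} and \eqref{fix},
$$\dot x=p_\sigma+O(\varrho),\qquad\text{where } p_\sigma=W(\mu r_0e_1+\sigma\nu),\quad\sigma=A(x)\inner{\nu}{\dot x},\quad|\sigma|\le 2ar_0\le r_0/2 .$$
Since $\|\mu r_0e_1+\sigma\nu\|^2=\mu^2r_0^2+2\sigma(\mu r_0+\sigma)$, the number $\|p_\sigma\|-r_0$ has the sign of $\sigma$. So does $\kappa\inner{p_\sigma}{e_2}$. Hence the function
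$$\Gamma(p)=\big(\alpha(\|p\|)-\alpha(r_0)\big)\inner{p}{e_2}$$
satisfies $\kappa\Gamma(p_\sigma)\ge0$, with strict inequality if $\sigma>0$. Let $c_1>0$ be the minimum of $\kappa\Gamma(p_\sigma)$ over $ar_0/4\le\sigma\le2ar_0$. As $\Gamma$ is uniformly continuous on bounded sets,
$$\kappa\Gamma(\dot x)\ge c_1\mathbf 1_{\{A(x)\ge a/2\}}+o(1).$$
Put $Z(x)=\mu x_2+\partial_2\omega(x)$. The $e_2$-component of \eqref{sysb} is $\frac d{dt}Z(x)=-\Gamma(\dot x)-\inner{v}{e_2}$, and $\inner{v}{e_2}=O(\varrho)$. Therefore
\begin{equation}\label{drift}
\kappa\frac d{dt}Z(x)\le-c_1\mathbf 1_{\{A(x)\ge a/2\}}+o(1).
\end{equation}

c) \emph{A corrector.} Let $\beta:\R\to[0,1]$ be smooth, $2\pi$-periodic, supported in $2\pi\mathbb Z+[-\frac1{16},\frac1{16}]$, and of mean $\bar\beta>0$. Let $\gamma$ be a primitive of $\beta-\bar\beta$; it is bounded. Define
$$B(x)=\sum_{j\ge0}\chi(2^jx_2)\,\beta(4^{j-1}s),\qquad Y(x)=\sum_{j\ge0}4^{1-j}\chi(2^jx_2)\,\gamma(4^{j-1}s).$$
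Suppose that the $j$-th term of $B(x)$ is nonzero. Every index $i$ with $\chi(2^ix_2)\ne0$ satisfies $|i-j|\le1$, so $4^is\in2\pi\mathbb Z+[-1,1]$ and $\cos(4^is)>1/2$. This shows that $0\le B\le\mathbf 1_{\{A\ge a/2\}}$. Moreover $Y=O(x_2^2)$ and, by \eqref{cone},
$$\frac d{dt}Y(x)=(B(x)-\bar\beta)\inner{\nu}{\dot x}+O(\varrho)\le2r_0B(x)-\frac{\bar\beta r_0}2+O(\varrho).$$
Set $\Xi=Z+\kappa c_1Y/(2r_0)$ and $c_2=c_1\bar\beta/8$. Then $\Xi=\mu x_2+O(x_2^2)$. In view of \eqref{drift}, we can fix $\varrho$ so small that
\begin{equation}\label{key}
\tfrac12|x_2|\le\Xi(x)\le2\mu|x_2|,\qquad \kappa\frac d{dt}\Xi(x)\le-c_2 .
\end{equation}
Extend $\Xi$ to a continuous even function of $x_2$. The reflection $x_2\mapsto-x_2$ maps solutions with parameter $\eta$ to solutions with parameter $-\eta$. So \eqref{key} holds at almost every time at which $\|x\|\le\varrho$ and $x_2\neq0$. By \eqref{cone}, a solution with $\|x_0\|\le\varrho/2$ satisfies $\|x(t)\|\le\varrho$ for $t\le\tau:=\varrho/(4r_0)$.

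\smallskip
d) \emph{Proof of} (i). Take $\kappa=1$ and $\eta=\varrho$. Let $\|x_0\|\le\varrho/2$ be so small that $t_*=\Xi(x_0)/c_2<\tau$. By \eqref{key}, any solution satisfies $\Xi(x(t))\le\max\{0,\Xi(x_0)-c_2t\}$ for $t\le\tau$. If it were defined beyond $t_*$, then $x_2$ would vanish on a nontrivial interval. There $\inner{v}{e_2}=-\eta$, and the $e_2$-component of \eqref{sysb} reads $-\eta=0$, a contradiction. For $x_0=0$ we have $t_*=0$.

\smallskip
e) \emph{Proof of} (ii). Take $\kappa=-1$ and $\eta=0$. The Lipschitz equation $\dot x=W(\mu r_0e_1-x)$, $x(0)=0$, provides a solution on the line $\R e_1$.

In the plane spanned by $e_1,e_2$, the contraction principle turns \eqref{fix} into an equation $\dot x=V(x)$, with $V$ locally Lipschitz on $\{x_2>0\}$. For small $\delta>0$, its solution starting from $\delta e_2$ satisfies $2\mu x_2(t)\ge\delta/2+c_2t$, by \eqref{key}. Hence it exists on $[0,\tau]$. By \eqref{cone} and Ascoli's theorem, these solutions converge uniformly along a sequence $\delta\to0$. The limit is a Lipschitz curve with $x(0)=0$ and $2\mu x_2(t)\ge c_2t$. It satisfies $\dot x=V(x)$ for $t>0$, so it is a second solution.
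\end{proof}

Constant coefficients are covered by \cite{AAS}. We therefore obtain the following characterization.

\begin{corollary}
Let $\dim H\ge2$. For a feedback $\alpha$, the following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{sys} has a local solution for all potentials and all Cauchy data;
\item[(ii)] \eqref{sys} has at most one solution on each interval $[0,T]$, for all potentials and all Cauchy data;
\item[(iii)] $\alpha$ is constant.
\end{enumerate}
\end{corollary}

\section{Existence results}

In this section and the next, $H=\R^d$. Let $P=\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$. With $z=x+v$, the inclusion $v\in\partial\varphi(x)$ is equivalent to $x=P(z)$.

Let $\partial P(z)$ be the Clarke Jacobian of $P$. We use the following facts \cite[Section 2.6]{Cl}. The map $\partial P$ is upper semicontinuous, with nonempty compact convex values. The rows of its elements are Clarke subgradients of the components of $P$. For all $z,z'$, one has $P(z')-P(z)=J(z'-z)$ for some $J$ in the convex hull of $\partial P([z,z'])$. Since $2P-I$ is nonexpansive, each $J\in\partial P(z)$ satisfies $\|2J-I\|\le1$, that is,
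\begin{equation}\label{firm}
\inner{Jy}{y-Jy}\ge0\quad\text{for all }y\in\R^d .
\end{equation}

Following Bolte and Pauwels \cite{BP}, we say that $P$ is \emph{path differentiable} if, for every Lipschitz curve $z(\cdot)$ and almost every $t$,
\begin{equation}\label{path}
\frac d{dt}P(z(t))=J\dot z(t)\quad\text{for all }J\in\partial P(z(t)).
\end{equation}
Path differentiable resolvents were used in \cite{BPS} for sensitivity analysis. The property holds if $\varphi$ is of class $C^2$, because $P$ is then $C^1$. It holds for every Lipschitz map that is definable in an o-minimal structure \cite{DDKL,BP}. Hence it holds whenever $\varphi$ is definable, for instance semialgebraic. This includes the $\ell^1$ norm, the nuclear norm, and the indicator functions of polyhedra and of the semidefinite cone.

Path differentiability lets us apply a monotonicity argument of Minty--Browder type to the \emph{velocities}.

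\begin{lemma}\label{le:compact}
Let $P$ be path differentiable. Let $(x_n,v_n)$ be equi-Lipschitz curves on $[0,T]$ that converge uniformly to a curve $(x,v)$ satisfying \eqref{sysa}. Put $z_n=x_n+v_n$ and $z=x+v$. Assume that:
\begin{enumerate}
\item[(i)] for almost every $t$ there are matrices $J_n$ with $\dot x_n(t)=J_n\dot z_n(t)$ and $\operatorname{dist}(J_n,\partial P(z(t)))\to0$;
\item[(ii)] $f_n:=G(\dot x_n)+\dot v_n$ converges strongly in $L^2(0,T;\R^d)$ to some $f$.
\end{enumerate}
Then $(\dot x_n,\dot v_n)\to(\dot x,\dot v)$ strongly in $L^2$, and $G(\dot x)+\dot v=f$ almost everywhere.
\end{lemma}

\begin{proof}
Fix $t$ at which (i) and \eqref{path} hold. Let $\tilde J_n\in\partial P(z(t))$ be closest to $J_n$, and let $y_n=\dot z_n(t)-\dot z(t)$. Then
$$\dot x_n(t)-\dot x(t)=\tilde J_ny_n+o(1),\qquad \dot v_n(t)-\dot v(t)=y_n-\tilde J_ny_n+o(1).$$
By \eqref{firm}, $\liminf_n\inner{\dot x_n-\dot x}{\dot v_n-\dot v}\ge0$ almost everywhere. Now write
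$$\int_0^T\inner{G(\dot x_n)-G(\dot x)}{\dot x_n-\dot x}
=\int_0^T\inner{f_n-\dot v-G(\dot x)}{\dot x_n-\dot x}-\int_0^T\inner{\dot v_n-\dot v}{\dot x_n-\dot x}.$$
The first integral on the right tends to $0$, because $\dot x_n\to\dot x$ weakly in $L^2$. The second has a nonnegative lower limit, by Fatou's lemma. By \eqref{mon}, $\dot x_n\to\dot x$ in measure. Since the velocities are bounded, $\dot x_n\to\dot x$ and $G(\dot x_n)\to G(\dot x)$ in $L^2$. Hence $\dot v_n$ converges strongly to $f-G(\dot x)$, and its weak limit is $\dot v$.
\end{proof}

\begin{theorem}\label{th:ex}
Let $H=\R^d$, and suppose that $\operatorname{prox}_\varphi$ is path differentiable. For every feedback $\alpha$ and all $x_0$, $v_0\in\partial\varphi(x_0)$, system \eqref{sys} has a global solution.
\end{theorem}

\begin{proof}
We use a forward-backward scheme with step $h>0$. Start from $(x^0,v^0)=(x_0,v_0)$. Given $(x^k,v^k)$, put $f^k=-v^k-\nabla\psi(x^k)$, and let $x^{k+1}$ minimize the coercive function
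$$y\mapsto\varphi(y)-\inner{v^k+hf^k}{y}+h^2\,\Psi\Big(\frac{y-x^k}h\Big).$$
The optimality condition provides $v^{k+1}\in\partial\varphi(x^{k+1})$ such that
\begin{equation}\label{scheme}
G\Big(\frac{x^{k+1}-x^k}h\Big)+\frac{v^{k+1}-v^k}h=f^k .
\end{equation}
The two terms on the left have a nonnegative scalar product, so each has norm at most $\|f^k\|$. Let $M$ bound $\|v+\nabla\psi(x)\|$ on the unit ball centered at $(x_0,v_0)$. There is $T>0$, depending only on $M$ and $\alpha(1)$, such that for $h=T/n$ the piecewise affine interpolants $(x_n,v_n)$ stay in this ball on $[0,T]$ and are equi-Lipschitz. A subsequence converges uniformly to a curve $(x,v)$. It satisfies \eqref{sysa}, because the graph of $\partial\varphi$ is closed.

Assumption (i) of Lemma \ref{le:compact} follows from the mean value property, the upper semicontinuity of $\partial P$, and the convexity of its values. By \eqref{scheme}, assumption (ii) holds with $f=-v-\nabla\psi(x)$. So $(x,v)$ is a solution on $[0,T]$.

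We repeat the construction from $(x(T),v(T))$, and so on. By Proposition \ref{pr:one}, the successive existence times are bounded below on every bounded time interval. This gives a global solution.
\end{proof}

\begin{remark}
In $\R^d$, $d\ge2$, solutions exist for every convex $\varphi$ of class $C^2$ and for every semialgebraic one, however singular. By Theorem \ref{th:ill}, ``of class $C^2$'' cannot be replaced by ``twice differentiable with bounded Hessian'', unless $\alpha$ is constant.
\end{remark}

\section{Uniqueness and stability results}

A map between Euclidean spaces is \emph{DC} if each of its components is locally the difference of two convex functions. We use two classical results. A composition of DC maps is DC \cite{Ha}. The inverse of a bi-Lipschitz DC bijection of $\R^d$ is DC \cite[Section 5]{VZ}.

The map $P$ is DC when $\varphi$ is of class $C^3$. It is DC when $\varphi$ is a sum of Euclidean norms of disjoint blocks of variables, since then $P(z)=z-z/\max\{1,\|z\|\}$ on each block. It is also DC when $\varphi$ is \emph{piecewise linear-quadratic}, which means that its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. Indeed $P$ is then piecewise affine \cite[Proposition 12.30]{RW}.

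Let $h$ be a finite convex function on an open ball. If a curve $z$ and the function $h\circ z$ are differentiable at $t$, then
\begin{equation}\label{chain}
(h\circ z)'(t)=\inner{\xi}{\dot z(t)}\quad\text{for all }\xi\in\partial h(z(t)),
\end{equation}
because $h\circ z-\inner{\xi}{z}$ is minimal at $t$. Next, if $\xi\in\partial h(z_0+y)$, then $\inner\xi y$ lies between $h(z_0+y)-h(z_0)$ and $h(z_0+2y)-h(z_0+y)$. Both bounds equal $h'(z_0;y)+o(\|y\|)$. Consequently, if $P$ is DC, it is path differentiable, it has directional derivatives $P'(z_0;\cdot)$, and it is semismooth \cite{Mi}:
\begin{equation}\label{semi}
\sup_{J\in\partial P(z)}\|P(z)-P(z_0)-J(z-z_0)\|=o(\|z-z_0\|)\quad\text{as }z\to z_0 .
\end{equation}

Our aim is to show that velocities have bounded variation. In the next two lemmas, $P$ is DC, and $(x,v)$ is a Lipschitz curve on $[0,T]$ such that
\begin{equation}\label{forced}
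v(t)\in\partial\varphi(x(t))\ \text{ for all }t,\qquad G(\dot x)+\dot v=f\ \text{ a.e.},\qquad f\text{ is Lipschitz}.
\end{equation}
We write $z=x+v$ and $z_0=z(0)$.

\begin{lemma}\label{le:limit}
The equation $p_0=P'(z_0;\,p_0+f(0)-G(p_0))$ has a unique solution $p_0$, and $\dot x(t)\to p_0$ as $t\downarrow0$ outside a null set.
\end{lemma}

\begin{proof}
Like $P$, the map $P'(z_0;\cdot)$ is firmly nonexpansive. So two solutions $p_0,p_0'$ satisfy $\inner{p_0-p_0'}{G(p_0)-G(p_0')}\le0$, and they coincide by \eqref{mon}.

Put $\xi=G(\dot x)$. Let $\bar p(t)$, $\bar w(t)$, $\bar\xi(t)$ be the mean values of $\dot x$, $\dot v$, $\xi$ over $[0,t]$. They are bounded, and $\bar\xi+\bar w\to f(0)$ as $t\downarrow0$. For almost every $t$ and any $J\in\partial P(z(t))$, \eqref{path} and \eqref{semi} give
$$J(\dot x+\dot v)=\dot x,\qquad J(\bar p+\bar w)=\bar p+o(1).$$
By \eqref{firm}, $\inner{\dot x-\bar p}{\dot v-\bar w}\ge o(1)$. Since $\dot v-\bar w=\bar\xi-\xi+o(1)$, we get
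\begin{equation}\label{almost}
\inner{\dot x-\bar p}{\xi-\bar\xi}\le o(1).
\end{equation}
Consider the Fenchel gap $\Phi=\Psi(\bar p)+\Psi^*(\bar\xi)-\inner{\bar p}{\bar\xi}$, which is bounded and nonnegative. We have $t\frac d{dt}\bar p=\dot x-\bar p$ and $t\frac d{dt}\bar\xi=\xi-\bar\xi$. Using the convexity of $\Psi$ and $\Psi^*$, and the equality $\Psi(\dot x)+\Psi^*(\xi)=\inner{\dot x}{\xi}$, we obtain
\begin{align*}
t\dot\Phi&\le\Psi(\dot x)-\Psi(\bar p)+\Psi^*(\xi)-\Psi^*(\bar\xi)-\inner{\dot x-\bar p}{\bar\xi}-\inner{\bar p}{\xi-\bar\xi}\\
&=-\Phi+\inner{\dot x-\bar p}{\xi-\bar\xi}.
\end{align*}
Thus $\frac d{dt}(t\Phi)\le o(1)$, and so $\Phi(t)\to0$. By compactness, $\bar\xi-G(\bar p)\to0$.

Since $t\bar p=P(z_0+t(\bar p+\bar w))-P(z_0)$, every cluster point of $\bar p$ solves the equation of the statement. Hence this equation has a solution $p_0$, and $\bar p\to p_0$, $\bar\xi\to G(p_0)$. Now \eqref{almost} becomes $\inner{\dot x-p_0}{G(\dot x)-G(p_0)}\le o(1)$, and we conclude by \eqref{mon}.
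\end{proof}

\begin{lemma}\label{le:bv}
Suppose that $G$ is of class $C^1$ near $p_0$, and that $\Lambda=G'(p_0)$ is positive definite. Then, for some $\tau>0$, $\dot x$ coincides almost everywhere on $[0,\tau]$ with a function of bounded variation.
\end{lemma}

\begin{proof}
The map $Q=(\Lambda+\partial\varphi)^{-1}$ is defined and Lipschitz on $\R^d$. The map $\Theta=\Lambda P+I-P$ is Lipschitz and DC, and has the Lipschitz inverse $Q+I-\Lambda Q$. Hence $Q=P\circ\Theta^{-1}$ is DC. Put $\zeta=\Lambda x+v$. Then
$$x=Q(\zeta),\qquad\dot\zeta=f+N(\dot x),\qquad\text{where }N(p)=\Lambda p-G(p).$$
On a ball around $\zeta(0)$, write the components of $Q$ as differences of convex functions, and let $L>0$ be a common Lipschitz constant of these $2d$ functions. Set $K=16dL$. Since $N'(p_0)=0$, the map $N$ is $\frac1{2K}$-Lipschitz on a ball around $p_0$. By Lemma \ref{le:limit}, we can choose $\tau$ such that $\zeta$ stays in the first ball on $[0,\tau]$, and $\dot x$ lies in the second on a set $D\subset\,]0,\tau[$ of full measure. We may assume that all the derivatives used below exist on $D$, and that \eqref{forced} holds there.

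For a bounded function $y$ on $D$ and $m\ge1$, define the finite number
$$V_m(y)=\sup\Big\{\sum_{i=1}^m\|y(t_i)-y(s_i)\|:\ s_1\le t_1\le s_2\le\dots\le s_m\le t_m\text{ in }D\Big\}.$$
Note that $V_m\le V_{m+1}$ and $V_{2m}\le2V_m$.

Let $h$ be one of the $2d$ convex functions, and let $\sigma=(h\circ\zeta)'$. For $s<t$ in $D$, take $\xi_s\in\partial h(\zeta(s))$ and $\xi_t\in\partial h(\zeta(t))$, and let $c$ be the mean value of $\dot\zeta$ over $[s,t]$. Monotonicity gives $\inner{\xi_t-\xi_s}{c}\ge0$. So, by \eqref{chain},
$$\sigma(s)-\sigma(t)\le\inner{\xi_s}{\dot\zeta(s)-c}-\inner{\xi_t}{\dot\zeta(t)-c}\le2L\operatorname{diam}\dot\zeta([s,t]\cap D).$$
Along $2m$ ordered points, the sum of the absolute increments of $\sigma$ equals the total increment plus twice the sum of the decreases. Therefore
$$V_m(\sigma)\le2L\|\dot\zeta\|_\infty+4LV_{2m}(\dot\zeta)\le 2L\|\dot\zeta\|_\infty+8LV_m(\dot\zeta).$$
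Summing over the $2d$ functions, we get
$$V_m(\dot x)\le K\big(\|\dot\zeta\|_\infty+V_m(\dot\zeta)\big)\le K\big(\|\dot\zeta\|_\infty+\tau\|\dot f\|_\infty\big)+\tfrac12V_m(\dot x).$$
Since $V_m(\dot x)$ is finite, it is bounded independently of $m$. Thus $\dot x$ has bounded variation on $D$, and it extends to $[0,\tau]$ by one-sided limits.
\end{proof}

We now come to the main result of this section. Part a) of its proof is a matrix version of the bounded variation argument of \cite{ARS} and \cite[Section 4]{Ab}.

\begin{theorem}\label{th:uniq}
Let $H=\R^d$, and assume one of the following:
\begin{enumerate}
\item[(A)] $\operatorname{prox}_\varphi$ is DC, $\alpha$ is of class $C^2$ on $[0,+\infty[$, and $\alpha(0)>0$;
\item[(B)] $\varphi$ is piecewise linear-quadratic, and $\alpha$ is of class $C^2$ on $]0,+\infty[$.
\end{enumerate}
Let $v_0\in\partial\varphi(x_0)$. Then:
\begin{enumerate}
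\item[(i)] System \eqref{sys} has a unique global solution $(x,v)$, and every local solution is a restriction of it.
\item[(ii)] Let $\alpha_n$ be feedbacks converging to $\alpha$ locally uniformly, and let $(x_{0,n},v_{0,n})\to(x_0,v_0)$ in the graph of $\partial\varphi$. Any corresponding global solutions $(x_n,v_n)$ converge to $(x,v)$ in $W^{1,2}(0,T;\R^{2d})$, for every $T>0$.
\item[(iii)] In case {\rm(A)}, $\dot x$ and $\lambda=\alpha(\|\dot x\|)$ have representatives of bounded variation on every bounded interval.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence} follows from Theorem \ref{th:ex}. By Proposition \ref{pr:one}, every solution satisfies \eqref{forced} with $f=-v-\nabla\psi(x)$. Observe that
$$G'(p)=\alpha(\|p\|)I+\alpha'(\|p\|)\frac{p\otimes p}{\|p\|}$$
is positive definite and locally Lipschitz on $\R^d\setminus\{0\}$. In case (A) this is true on all of $\R^d$, with $G'(0)=\alpha(0)I$.

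\smallskip
\emph{Uniqueness.} The system is autonomous. So it suffices to show that two solutions $(x,v)$ and $(y,w)$ with the same Cauchy data coincide for small $t$. The vector $p_0$ of Lemma \ref{le:limit} is the same for both.

a) Suppose that (A) holds or that $p_0\ne0$. By Lemmas \ref{le:limit} and \ref{le:bv}, on a small interval $[0,\tau]$ the matrix
$$M(t)=\int_0^1G'\big(\dot y(t)+s(\dot x(t)-\dot y(t))\big)\,ds$$
has a right-continuous representative of bounded variation, and $M(t)\ge cI$ for some $c>0$. Subtracting the two equations gives
$$M(\dot x-\dot y)+\dot v-\dot w=-(v-w)-\big(\nabla\psi(x)-\nabla\psi(y)\big).$$
Put $U=M(x-y)+v-w$. Integration by parts yields
$$U(t)=\int_{]0,t]}dM\,(x-y)-\int_0^t\big(v-w+\nabla\psi(x)-\nabla\psi(y)\big)\,ds .$$
Since $\inner{x-y}{v-w}\ge0$, we have $c\|x-y\|\le\|U\|$, and then $\|v-w\|\le(1+\|M\|/c)\|U\|$. Hence $\theta(t)=\max_{[0,t]}(\|x-y\|+\|v-w\|)$ satisfies
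$$\theta(t)\le C\big(|dM|(]0,t])+t\big)\,\theta(t)$$
for some constant $C$. The factor in front of $\theta(t)$ tends to $0$ as $t\downarrow0$. So $\theta(t)=0$ for small $t$.

b) Suppose that (B) holds and $p_0=0$. Then $(x(t)-x_0)/t\to0$ and $(z(t)-z_0)/t\to f(0)$. The space is covered by finitely many closed polyhedra $C_i$ with nonempty interior, on each of which $P$ is affine. The linear parts $J_i$ are symmetric, because $P$ is a gradient.

Call $i$ active if $z(t)\in C_i$ for arbitrarily small $t>0$. For such an index, $z_0\in C_i$, and $x(t)-x_0=J_i(z(t)-z_0)$ whenever $z(t)\in C_i$. Dividing by $t$ and passing to the limit gives $J_if(0)=0$. For small $t$, the point $z(t)$ lies in an active polyhedron, and so
$$\inner{f(0)}{x(t)-x_0}=\inner{J_if(0)}{z(t)-z_0}=0 .$$
As $-f(0)\in\partial F(x_0)$, it follows that $F(x(t))\ge F(x_0)$. By \eqref{energy}, $x(t)=x_0$ for small $t$. The same holds for $y$. Then $v$ and $w$ solve the same linear Cauchy problem, and they coincide.

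\smallskip
\emph{Stability.} The inequality $\varphi(x_{0,n})\le\varphi(x_0)+\inner{v_{0,n}}{x_{0,n}-x_0}$ bounds $F(x_{0,n})$ from above. By Proposition \ref{pr:one}, the curves $(x_n,v_n)$ are equi-Lipschitz on $[0,T]$. Consider a subsequence that converges uniformly to some $(y,w)$. Then
$$G(\dot x_n)+\dot v_n=-v_n-\nabla\psi(x_n)+(\alpha-\alpha_n)(\|\dot x_n\|)\,\dot x_n\longrightarrow-w-\nabla\psi(y)$$
in $L^\infty$. Assumption (i) of Lemma \ref{le:compact} holds with any $J_n\in\partial P(z_n(t))$. So the subsequence converges in $W^{1,2}$ and $(y,w)$ solves \eqref{sys}. By uniqueness $(y,w)=(x,v)$, which proves (ii).

\smallskip
\emph{Bounded variation.} Since $G$ is odd, \eqref{forced} is preserved by time reversal, with a change of sign of $f$. In case (A), Lemma \ref{le:bv} therefore applies to the right of every $t_0\ge0$ and to the left of every $t_0>0$. Assertion (iii) follows by compactness.
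\end{proof}

\begin{remark}
By (iii), in case (A) the closed-loop trajectory is an open-loop trajectory for a coefficient of bounded variation, which is the class studied in \cite[Section 4]{Ab}. The regularity of the coefficient is here a conclusion.
\end{remark}

\section{Asymptotic behavior}

We return to an arbitrary Hilbert space and an arbitrary $\varphi$. We assume that
\begin{equation}\label{growth}
\text{for every }R>0\text{ there is }q\ge1\text{ such that }r\mapsto\alpha(r)/r^q\text{ is nonincreasing on }]0,R].
\end{equation}
This holds for all power functions $\alpha(r)=r^q$, $q\ge0$, and for all $C^1$ feedbacks with $\alpha(0)>0$. We use Proposition \ref{pr:two} to replace the irregular speed $\|\dot x\|$ by a nonincreasing function $r(t)$. The trajectory then follows an approximate subgradient flow, up to an integrable error.

\begin{theorem}\label{th:asym}
Suppose that $S\neq\emptyset$ and that \eqref{growth} holds. Let $(x,v)$ be any global solution of \eqref{sys}. As $t\to+\infty$, $x(t)$ converges weakly to a point of $S$, $v(t)+\nabla\psi(x(t))\to0$ strongly, and
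$$F(x(t))-\min F=o\Big(\frac{\alpha(1/t)}{t}\Big).$$
\end{theorem}

\begin{proof}
We use the notation \eqref{defE}, and put $\Delta=F(x)-\min F$. If $E(t_0)=0$ for some $t_0$, then $x(t_0)\in S$ by \eqref{epssub}. By \eqref{energy}, $x$ is constant after $t_0$, and all the assertions follow from \eqref{sysb}. So we assume that $E>0$.

\smallskip
a) \emph{A monotone speed.} We have $\Psi^*(-u)=\Psi^*(G(p))=k(\|p\|)$, where
$$k(s)=s^2\alpha(s)-\int_0^s\tau\alpha(\tau)\,d\tau=\int_0^s\tau\,d\big(\tau\alpha(\tau)\big),\qquad \tfrac12s^2\alpha(s)\le k(s)\le s^2\alpha(s).$$
The function $k$ is an increasing homeomorphism of $[0,+\infty[$. Define $r(t)$ by $k(r(t))=E(t)$. By \eqref{second}, $r$ is nonincreasing. Also $\|p\|\le r$, and so $\|u\|\le r\alpha(r)$.

Take $q$ from \eqref{growth} with $R=r(0)$. Below, $C$ denotes positive constants that do not depend on time. For $0\le s\le s'\le R$ with $s'>0$, we have $\alpha(s)\ge(s/s')^q\alpha(s')$. On $]0,R]$, the function $\alpha$ is locally Lipschitz and $0\le s\alpha'(s)\le q\alpha(s)$. Hence
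$$s\alpha(s)\le k'(s)\le(q+1)s\alpha(s)\quad\text{almost everywhere}.$$
So $r$ is locally Lipschitz, and \eqref{second} and \eqref{mon} give
\begin{equation}\label{diss}
\varepsilon+\frac{\alpha(\|\dot x\|)+\alpha(\|p\|)}2\,\|\dot x-p\|^2\le-\dot E\le(q+1)\,\alpha(r)\,r|\dot r| .
\end{equation}

b) \emph{The error term.} We claim that
\begin{equation}\label{err}
e:=\dot x+\frac u{\alpha(r)}\quad\text{satisfies}\quad\|e\|^2\le C\,r|\dot r| .
\end{equation}
First,
$$\varepsilon=k(r)-k(\|p\|)\ge\frac{\alpha(r)}{r^q}\int_{\|p\|}^rs^{q+1}\,ds\ge\frac{\alpha(r)\,r\,(r-\|p\|)}{q+2}.$$
With \eqref{diss}, this gives $(r-\|p\|)^2\le r(r-\|p\|)\le Cr|\dot r|$.

Next, $\|\dot x-p\|^2\le Cr|\dot r|$. If $\max\{\|\dot x\|,\|p\|\}\ge r/2$, this follows from \eqref{diss} and $\alpha(r/2)\ge2^{-q}\alpha(r)$. Otherwise it follows from $\|\dot x-p\|\le r\le2(r-\|p\|)$. Finally,
$$\Big\|p+\frac u{\alpha(r)}\Big\|=\|p\|\Big(1-\frac{\alpha(\|p\|)}{\alpha(r)}\Big)\le r\Big(1-\frac{\|p\|^q}{r^q}\Big)\le q\,(r-\|p\|).$$
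These three estimates prove \eqref{err}.

Fix $\bar x\in S$, and set $D=\big(\|x-\bar x\|^2+(q+1)r^2\big)^{1/2}$. By \eqref{epssub}, $\inner{u}{x-\bar x}\ge\Delta-\varepsilon$. Using \eqref{diss} to bound $\varepsilon$, we obtain
\begin{equation}\label{fejer}
D\dot D=\inner{e}{x-\bar x}-\frac{\inner{u}{x-\bar x}}{\alpha(r)}-(q+1)r|\dot r|\le\|e\|D-\frac\Delta{\alpha(r)} .
\end{equation}

c) \emph{Integrability of the error.} If $\|\dot x\|\ge\|p\|/2$, then \eqref{energy} gives $\alpha(\|p\|)\|p\|^2\le-2^{q+2}\dot\Delta$. Otherwise $\|\dot x-p\|\ge\|p\|/2$, and \eqref{diss} gives $\alpha(\|p\|)\|p\|^2\le-8\dot E$. Since $\varepsilon\le-\dot E$, in both cases $E\le-C(\dot\Delta+\dot E)$. Moreover $\Delta\le\|u\|D+\varepsilon$ and $\varepsilon\le E\le r^2\alpha(r)$. Hence
\begin{equation}\label{tail}
\int_t^{+\infty}E\,ds\le C\big(\Delta(t)+E(t)\big)\le C\,\alpha(r(t))\,r(t)\,D(t).
\end{equation}
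In particular $r(t)\to0$. Let $t_j$ be the first time at which $r$ equals $r_j=2^{-j}R$, and let $D_j=D(t_j)$. On $[t_j,t_{j+1}]$ we have $E\ge k(r_j/2)\ge2^{-q-3}\alpha(r_j)r_j^2$. So \eqref{tail} gives
\begin{equation}\label{block}
t_{j+1}-t_j\le CD_j/r_j .
\end{equation}
By \eqref{err} and the Cauchy--Schwarz inequality,
$$\int_{t_j}^{t_{j+1}}\|e\|\,dt\le C\,(t_{j+1}-t_j)^{1/2}\,r_j\le C\sqrt{r_jD_j}.$$
By \eqref{fejer}, $\dot D\le\|e\|$. Thus $D_{j+1}\le D_j+C\sqrt{r_jD_j}$, which implies $\sqrt{D_{j+1}}\le\sqrt{D_j}+C\sqrt{r_j}$. Since $\sum_j\sqrt{r_j}<+\infty$, the sequence $(D_j)$ is bounded, and $\|e\|\in L^1(0,+\infty)$. Summing \eqref{block} gives $t_{j+1}\le C/r_j$. So there is $C_1\ge1$ such that $r(t)\le C_1/t$ for all $t>0$.

\smallskip
d) \emph{Conclusion.} The function $D-\int_0^t\|e\|$ is nonincreasing and bounded below. Therefore $D$ converges, and so does $\|x(t)-\bar x\|$. Integration of \eqref{fejer} shows that $\Delta/\alpha(r)\in L^1(0,+\infty)$. As $\Delta$ is nonincreasing, for large $t$,
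$$\frac{t\,\Delta(t)}{2(2C_1)^q\,\alpha(1/t)}\le\frac{t\,\Delta(t)}{2\,\alpha(2C_1/t)}\le\int_{t/2}^t\frac{\Delta}{\alpha(r)}\,ds\longrightarrow0 .$$
This is the announced rate. By weak lower semicontinuity of $F$, every weak cluster point of $x(t)$ belongs to $S$. Since $\|x(t)-\bar x\|$ converges for each $\bar x\in S$, Opial's lemma \cite{Op} gives weak convergence to a point of $S$.

Finally, $v+\nabla\psi(x)=u+\dot b$, with $u\to0$ and
$$\dot b(t)=\int_0^te^{s-t}\frac d{ds}\nabla\psi(x(s))\,ds .$$
The trajectory is bounded, so $\|\frac d{ds}\nabla\psi(x)\|\le C\|\dot x\|\le C(r+\|e\|)$. Since $r\to0$ and $\|e\|$ is integrable, $\dot b\to0$.
\end{proof}

Combining Theorems \ref{th:ex}, \ref{th:uniq} and \ref{th:asym} gives the following statement. The case $q=1$ is the cubic regularization.

\begin{corollary}
Let $H=\R^d$, let $\varphi$ be semialgebraic, let $\alpha(r)=r^q$ with $q>0$, and suppose that $S\ne\emptyset$. For all Cauchy data, system \eqref{sys} has a global solution. Along every global solution, $x(t)$ converges to a point of $S$ and $F(x(t))-\min F=o(t^{-q-1})$. If $\varphi$ is piecewise linear-quadratic, the solution is unique and depends continuously on the Cauchy data on bounded intervals.
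\end{corollary}

\begin{remark}
The exponent $q+1$ cannot be improved. Take $H=\R$, $\varphi=0$, $\psi(x)=|x|^m$ with $m>q+2$, and $x_0\neq0$. Then $F(x(t))$ is of exact order $t^{-m(q+1)/(m-q-2)}$, and $m(q+1)/(m-q-2)\to q+1$ as $m\to+\infty$.
\end{remark}

\section{Perspective}

The following questions are not settled here.
\begin{enumerate}
\item Does uniqueness hold for every semialgebraic $\varphi$ when $\alpha$ is smooth and $\alpha(0)>0$? The missing step is an analogue of Lemma \ref{le:bv}.
\item Theorem \ref{th:uniq} gives continuous dependence on the data, whereas the open-loop estimate of \cite{Ab} is Lipschitz. In case (A), a Lipschitz estimate would follow from a bound on the variation of $\dot x$ that is locally uniform in the Cauchy data.
\item Our existence theorem is finite dimensional. Which potentials admit solutions in infinite dimension, where Theorem \ref{th:asym} already applies?
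\end{enumerate}

\end{document}
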